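# A Short Proof that Excisive, Linear Scale Preserving Clustering Methods Are the Representable Ones

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the characterization, due to Carlsson, Mémoli, Ribeiro, and Segarra, of representable hierarchical clustering methods as the admissible methods that are excisive and linear scale preserving. Strictly below any threshold, the clusters of a representable method are the connected components of a family of node sets, and both implications can be read off this description. The original statement needs one correction. It asks for representers with uniformly bounded dissimilarities, and an example built from three-node networks shows that such representers need not exist. We prove the equivalence without this requirement and determine exactly when the requirement can be met.

## I. Introduction

A hierarchical clustering method organizes a dataset into nested partitions. The axiomatic study of such methods, developed for metric spaces in [1] and for asymmetric networks in [2], asks which methods have a prescribed list of properties. Carlsson, Mémoli, Ribeiro, and Segarra [3] considered two properties: excisiveness, under which a cluster can be analyzed in isolation, and linear scale preservation, under which units do not matter. Their main result [3, Theorem 2] says that an admissible method has both exactly when it is representable, i.e., generated by a collection of model networks. A later paper [4] adds stability to the list; that variant is not treated here.

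The closest earlier arguments concern clustering into a single partition. There, the equivalence of excisiveness and representability is due to Carlsson and Mémoli for metric spaces [5] and to Agdur for graphs [6, Theorem 4.1]. Taking the clusters of a method as its representers is an idea from [5], and rescaling them is an idea from [3]. Describing the representers as all objects that form one cluster follows [6]. Mémoli and Pinto [7] use a similar collection and also study networks one threshold at a time. What we add is that, at *strict* thresholds, the single-partition argument carries the whole hierarchical theorem. The minimizing chains and optimal maps of [3] are then unnecessary.

After recalling the definitions (Sections II and III), we prove the characterization in Section IV. No outside result is used.

Section V concerns the requirement in [3] that the representers be uniformly bounded. The proof in [3] does not verify this for the collection it constructs, and **with this requirement one implication of the printed theorem is false** (Proposition 2). We prove the other implication as printed, and indeed for unbounded collections too. We prove the faulty implication with the bound removed (Theorem 1), with the bound weakened to what its purpose in [3] requires (Proposition 1), and with the bound kept, under an additional condition that is also necessary (Theorem 2).

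## II. Preliminaries

A network $N=(X,A_X)$ consists of a finite nonempty set $X$ and a function $A_X:X\times X\to[0,\infty)$ that vanishes exactly on the diagonal. For $\alpha>0$ we write $\alpha*N:=(X,\alpha A_X)$. For nonempty $B\subseteq X$ we write $N|_B:=(B,A_X|_{B\times B})$.

A hierarchical clustering method $\mathcal H$ assigns to each network $N$ an ultrametric $u_N$ on its nodes. Thus $u_N$ is nonnegative and symmetric, vanishes exactly on the diagonal, and satisfies $u_N(x,x')\le\max(u_N(x,x''),u_N(x'',x'))$.

For $\delta,r>0$, both $u_N\le\delta$ and $u_N<r$ are equivalence relations. Their classes are called the *blocks at resolution $\delta$* and the *$r$-clusters*, respectively. Since $u_N$ takes finitely many values, every block is an $r$-cluster for some $r$, and every $r$-cluster is a block at some resolution $\delta\in(0,r)$.

### A. Admissible methods

A map $\phi$ from $N=(X,A_X)$ to $N'=(Y,A_Y)$ is *dissimilarity reducing* if $A_Y(\phi(x),\phi(x'))\le A_X(x,x')$ for all $x,x'$. Following [2], a method is *admissible* when it obeys two axioms.

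*(A1) Axiom of Value.* If $N$ has just two nodes $p,q$, with dissimilarities $\alpha$ and $\beta$ in the two directions, then $u_N(p,q)=\max(\alpha,\beta)$.

*(A2) Axiom of Transformation.* If $\phi$ is dissimilarity reducing from $N$ to $N'$, then $u_{N'}(\phi(x),\phi(x'))\le u_N(x,x')$ for all $x,x'$.

## III. Excisiveness and Linear Scale Preservation

The two properties from [3] say that clustering commutes with passing to a block and with changing units.

> *(P1) Excisiveness.* For every network $N$ and every block $B$ of $N$, we have $u_{N|_B}=u_N|_{B\times B}$.

> *(P2) Linear Scale Preservation.* For every network $N$ and every $\alpha>0$, we have $u_{\alpha*N}=\alpha\,u_N$.

## IV. Representability

A *representer* $\omega=(X_\omega,A_\omega)$ is a finite network in which some dissimilarities may be left undefined. Its *links* are the ordered pairs of distinct nodes on which $A_\omega$ is defined. It is *weakly connected* if its links, with directions ignored, connect all of its nodes. The *expansion constant* of a map $\phi:X_\omega\to X$ is

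$$
L(\phi;\omega,N):=\max_{(z,z')\text{ link}}\frac{A_X(\phi(z),\phi(z'))}{A_\omega(z,z')}, \tag{1}
$$

where an empty maximum is $0$. A nonempty collection $\Omega$ of representers defines

$$
\begin{aligned}
\lambda^\Omega_N(x,x')&:=\inf\{L(\phi;\omega,N)\mid \omega\in\Omega,\ \phi:X_\omega\to X,\ x,x'\in\operatorname{Im}\phi\},\\
u^\Omega_N(x,x')&:=\min_{x=x_0,\dots,x_l=x'}\ \max_i\ \lambda^\Omega_N(x_i,x_{i+1}).
\end{aligned}\tag{2}
$$

We say that $\Omega$ *represents* $\mathcal H$ if $u_N=u_N^\Omega$ for every $N$.

> *(P3) Representability.* Some collection of weakly connected representers represents $\mathcal H$.

This is the definition of [3] without its uniform bound, to which we return in Section V.

For $r>0$, an *$r$-patch* of $N$ is the image of a map $\phi$ with $L(\phi;\omega,N)<r$ for some $\omega\in\Omega$. Two nodes are *connected by $r$-patches* if they are the ends of a sequence in which consecutive nodes share an $r$-patch. An infimum is below $r$ exactly when one of its terms is, so (2) can be restated as

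$$
u^\Omega_N(x,x')<r\iff x\text{ and }x'\text{ are connected by }r\text{-patches of }N. \tag{3}
$$

### A. The characterization

**Theorem 1.** *An admissible method is representable (P3) if and only if it is excisive (P1) and linear scale preserving (P2).*

*Proof.* Suppose that $\Omega$ represents $\mathcal H$. The $r$-patches of $N$ are the $\alpha r$-patches of $\alpha*N$, so (3) gives (P2).

For (P1), let $B$ be an $s$-cluster of $N$ and let $r\le s$. By (3), each $r$-patch of $N$ either lies in $B$ or misses $B$. By (1), those that lie in $B$ are exactly the $r$-patches of $N|_B$. Hence, for $x,x'\in B$, (3) gives
$$u_{N|_B}(x,x')<r\iff u_N(x,x')<r .$$
Both sides are true for $r=s$, and they agree for every smaller $r$, so the two values are equal.

Conversely, assume (P1) and (P2), and take the collection
$$\Omega_{\mathcal H}:=\{\text{networks }\omega\mid u_\omega\le1\text{ on all pairs of nodes}\}. \tag{4}$$
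Its members are weakly connected because all their dissimilarities are defined. By (3), it represents $\mathcal H$ once we check the following two facts.

*Every $r$-patch lies in an $r$-cluster.* If $L(\phi;\omega,N)<t<r$, then $\phi$ is dissimilarity reducing from $t*\omega$ to $N$. By (A2) and (P2), $u_N(\phi(z),\phi(z'))\le t\,u_\omega(z,z')<r$ for all $z,z'$.

*Every $r$-cluster is an $r$-patch.* An $r$-cluster $B$ is a block at some resolution $\delta\in(0,r)$. By (P1) and (P2), $\delta^{-1}*N|_B$ belongs to $\Omega_{\mathcal H}$. Its inclusion into $N$ has image $B$ and expansion constant at most $\delta$. ∎

The proof in [3] establishes four inequalities between ultrametrics. Two of them are obtained by choosing a minimizing chain and an optimal map for each of its steps. For an infinite collection, such a choice needs further justification because the infimum in (2) may not be attained. The strict inequality in (3) removes both the choices and this difficulty.

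Relabeling a representer does not change its patches, so the node sets in (4) may be taken of the form $\{1,\dots,n\}$. One-node representers may also be discarded, since constant maps from any other representer give the same patches.

## V. Uniform Boundedness

A collection $\Omega$ is *uniformly bounded* if there is a finite $M$ such that every link of every $\omega\in\Omega$ has dissimilarity at most $M$. The property called representability in [3] is the following.

> *(P3b) Bounded Representability.* Some uniformly bounded collection of weakly connected representers represents $\mathcal H$.

Since (P3b) implies (P3), Theorem 1 contains the implication from (P3b) to (P1) and (P2) stated in [3]. This section settles the converse.

### A. A weaker bound that can always be met

The bound is used in [3, Proposition 4] to keep $u_N^\Omega$ positive off the diagonal. Less is needed for that purpose. Call $\Omega$ *uniformly connected* if, for some finite $M>0$, each of its representers is weakly connected through links of dissimilarity at most $M$.

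A nonconstant map from such a representer separates the ends of one of these links. Its expansion constant is therefore at least $\min_{x\ne x'}A_X(x,x')/M$, and $u^\Omega_N$ is positive off the diagonal. Constant maps show that $u^\Omega_N$ vanishes on the diagonal. Reversing and concatenating sequences in (2) give symmetry and the strong triangle inequality. Finally, $u^\Omega_N$ is finite if some representer has at least two nodes. Every uniformly connected collection with such a representer thus defines a method.

**Proposition 1.** *If $\mathcal H$ is admissible, then $\Omega_{\mathcal H}$ is uniformly connected with $M=1$. Hence Theorem 1 remains true if (P3) demands a uniformly connected collection.*

*Proof.* We use the collapse onto two nodes familiar from [2]. If the claim fails for $\omega\in\Omega_{\mathcal H}$, its nodes split into two nonempty parts such that all dissimilarities between the parts, in both directions, are at least some $c>1$. Collapsing each part to a point is a dissimilarity reducing map onto the two-node network with both dissimilarities equal to $c$. By (A1) and (A2), $u_\omega\ge c$ between the parts, contrary to $u_\omega\le1$. ∎

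### B. When the original bound can be met

For $c>0$, let $N\wedge c:=(X,\min(A_X,c))$. The next property says that the exact size of a dissimilarity stops mattering once it is large compared with the threshold.

> *(P4) Finite Range.* There is a finite $M\ge1$ such that, for every $N$ and every $r>0$, the networks $N$ and $N\wedge Mr$ have the same $r$-clusters.

**Theorem 2.** *An admissible method satisfies (P3b) if and only if it satisfies (P1), (P2), and (P4).*

*Proof.* Assume (P3b), with a bound $M\ge1$. Theorem 1 gives (P1) and (P2). The condition $L(\phi;\omega,N)<r$ says that $A_X(\phi(z),\phi(z'))<rA_\omega(z,z')$ on every link. The right side is at most $Mr$, so truncating $A_X$ at $Mr$ does not affect this condition. Thus $N$ and $N\wedge Mr$ have the same $r$-patches, and (3) gives (P4).

Conversely, assume (P1), (P2), and (P4). For $\omega\in\Omega_{\mathcal H}$, obtain $\omega^-$ by deleting the links of dissimilarity greater than $M$. The representers $\omega^-$ are uniformly bounded, and they are weakly connected by Proposition 1. It suffices to check for them the two facts in the proof of Theorem 1.

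Deleting links cannot increase an expansion constant, so every $r$-cluster is still an $r$-patch. Next, suppose that $L(\phi;\omega^-,N)<r$. Then $L(\phi;\omega,N\wedge Mr)<r$, because the ratio in (1) does not increase on a retained link and is at most $Mr/A_\omega(z,z')<r$ on a deleted one. By the proof of Theorem 1, $\operatorname{Im}\phi$ lies in an $r$-cluster of $N\wedge Mr$. By (P4), this is an $r$-cluster of $N$. ∎

### C. A counterexample

Property (P4) does not follow from the others, as we show next.

**Proposition 2.** *There is an admissible, excisive, and linear scale preserving method that does not satisfy (P3b).*

*Proof.* Let $T(a,b)$ be the network on $\mathbb Z/3\mathbb Z$ whose *forward* links $(i,i+1)$ have dissimilarity $a$ and whose *backward* links $(i+1,i)$ have dissimilarity $b$. Let $\Omega$ consist of the representers
$$\omega_t:=T\Big(\frac1{1+t},\frac1{1-t}\Big),\qquad 0\le t<1 .$$
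The forward links make $\Omega$ uniformly connected, so it represents a method $\mathcal H$.

A dissimilarity reducing map carries $r$-patches to $r$-patches, so (3) gives (A2). Now consider the two-node network in (A1). A nonconstant map from $\omega_t$ sends one forward link to $(p,q)$ and another to $(q,p)$. Its expansion constant is therefore $(1+t)\max(\alpha,\beta)$, and minimizing over $t$ gives (A1). So $\mathcal H$ is admissible, and it satisfies (P1) and (P2) by Theorem 1.

We next compute $\mathcal H$ on $T(1,b)$ for $b\ge1$. A rotation $i\mapsto i+k$ from $\omega_t$ has expansion constant $\max(1+t,(1-t)b)$. This is smallest at $t=(b-1)/(b+1)$, where it equals
$$f(b):=\frac{2b}{b+1}.$$
Any other nonconstant map $\phi$ sends some forward link to a backward link. Otherwise, the three increments $\phi(i+1)-\phi(i)$ would lie in $\{0,1\}$ and sum to $0$ modulo $3$, which forces them to be equal. Such a map therefore has expansion constant at least $b\ge f(b)$. It follows that $u_{T(1,b)}=f(b)$ on all pairs of distinct nodes.

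Given any $M\ge1$, take $N=T(1,2M)$ and $r=f(2M)\in(1,2)$. The $r$-clusters of $N$ are singletons. However, $N\wedge Mr=T(1,Mr)$ is a single $r$-cluster, because $f$ is strictly increasing and so $f(Mr)<f(2M)=r$. Thus (P4) fails for every $M$, and (P3b) fails by Theorem 2. ∎

In this example the backward dissimilarity influences the merging resolution however large it becomes. No uniformly bounded collection can reproduce that behavior.

## VI. Conclusion

Describing a representable method by its patches reduces the characterization in [3] to elementary facts about connected components. Patches never leave a cluster, which gives excisiveness. Clusters of an excisive, linear scale preserving method are themselves patches, which gives representability. The same description shows that the representers can always be chosen uniformly connected, and that they can be chosen uniformly bounded exactly when the method has finite range.
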